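# Belief Tracking in Planar Grid SLAM Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic beliefs can be kept in factored form when the variables shared by different beams are backward deterministic. In grid SLAM, only one variable violates this condition: the location of the agent. We show that this violation suffices to express *every efficiently samplable inference problem*, even though the model is fixed, the cells are colored independently at random, and the histories are generated by the model itself. The result holds for every slip probability strictly between 0 and 1, and for a class of sensors that includes noisy single-cell sensing and Minemapping. Hence, if one-way functions exist, there is an efficient policy under which the exact belief is almost certain about the color of a cell, while no polynomial-time algorithm predicts that color better than chance. The assumption is also necessary. In contrast, with noiseless sensors, SLAM on a line can be tracked exactly in polynomial time.

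## 1 Introduction

Bonet and Geffner [2016] showed that a probabilistic belief can be progressed exactly as a product of small factors, one per causally closed *beam*, provided that the variables shared by beams are *backward deterministic*. Their algorithm, probabilistic beam tracking (PBT), samples the shared variables that are not. It runs in polynomial time when the beams and the number of particles are bounded. This leaves open whether any polynomial amount of work yields accurate beliefs in their motivating application, simultaneous localization and mapping (SLAM).

There are reasons for optimism. In the simplest grid SLAM problem, the beams have two variables and form a star, and only the location must be sampled. The prior over maps has no correlations, and there are no model parameters in which to encode a hard instance. Moreover, a tracker only needs to be accurate on histories that are likely to occur.

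In this work we show that none of this is enough. Take any circuit that samples some evidence together with a hidden bit. We construct a policy whose *typical histories* carry the same information about the color of a cell as the evidence carries about the bit, both statistically and computationally. Tracking beliefs on typical histories of a fixed SLAM model of causal width 2 is thus as hard as doing so in arbitrary dynamic Bayesian networks (DBNs). If one-way functions exist, every polynomial-time tracker has error $1/2-o(1)$ under some efficient policy. This covers PBT with any efficient proposal distribution and any efficient method for computing marginals.

As an illustration, consider an agent that walks east over a white region without measuring its length. From then on, its position has a hidden horizontal offset. If the agent later crosses a row that it visited before, what it sees is a function of this offset, and the table of the function is written in the colors of the row. The colors are random, so every short table occurs somewhere along the row. By choosing where to cross, the agent can ask any question about the offset and learn nothing else. Such questions suffice to evaluate a circuit on hidden inputs.

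After reviewing related work, we define the model and state the main theorem with its consequences. The proof has two parts: a game with hidden offsets that evaluates circuits, and a policy that plays this game on the board. We finish with an exact algorithm for the line and a discussion.

## 2 Background and Related Work

Murphy [1999] and Doucet et al. [2000] approach grid SLAM with Rao-Blackwellized particle filters, which sample the trajectory and marginalize the map. They report good results with few particles, while noting that the constant in their error bound usually grows exponentially with time. PBT extends this scheme to overlapping factors, building on the notion of causal width of Bonet and Geffner [2014].

Exact and approximate inference in Bayesian networks are NP-hard [Cooper, 1990; Dagum and Luby, 1993], as is consistency in Minesweeper [Kaye, 2000]. These reductions choose the network or the evidence, so they do not address the typical histories of a fixed model. The closest result to ours is by Gupta et al. [2024], who show that one-way functions make posterior sampling hard for diffusion models on typical measurements. They build the one-way function into the prior. Here the prior, the dynamics, and the sensor are given, and only the actions can be chosen. We know of no earlier lower bound of this kind for grid SLAM.

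Several ingredients come from other areas. Evaluating a circuit on masked wire values is standard in secure computation [Beaver, 1991]. Recognizing a place by a word of logarithmic length is standard in scenery reconstruction [Löwe and Matzinger, 2002]. Repeated traversals are used against motion noise in map learning [Basye and Dean, 1989], and the preservation of runs under repetition underlies the analysis of sticky channels [Mitzenmacher, 2008]. The new problem is to make a slipping agent acquire exactly the prescribed information about its own trajectory, and no more.

## 3 Model, Policies, and Errors

**Model.** The board is $\{0,\dots,n-1\}^2$. Each cell $v$ has a static color $M_v$, which is black (1) with probability $\mu$ and white (0) otherwise, independently of the other cells. The agent starts at $(0,0)$. Its actions are *stay* and four *commands*: north, south, east, and west. A command *slips*, leaving the agent in place, with probability $p$. Otherwise it moves the agent one cell, unless a wall is in the way.

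The *view* from $v$ is the coloring of the square of side $2r+1$ centered at $v$, with positions off the board marked as such. The *count* of $v$ is the number of black cells in its view. After each action, the agent receives a token from a finite set, drawn from a distribution that depends only on the current view. We call this distribution the *label* of the cell.

**Definition 1 (Planar Model).** *A planar model is a fixed choice of a radius $r\ge0$, rationals $p,\mu\in(0,1)$, and a sensor with rational probabilities for which the label determines the count.*

All constants and polynomials below may depend on the model.

*Example:* For $r=0$, the sensor may report the color of the current cell, flipped with a probability below $1/2$. This is the planar version of 1-line SLAM. Its beams are the pairs $\{L,M_v\}$, where $L$ is the location, so its causal width is 2.

*Example:* For $r=1$, the sensor may report the nine colors with noise, as in the planar experiments of Doucet et al. [2000]. It may also report the sum of nine noisy indicators, as in Minemapping. With $j$ mines among $k$ visible cells, this sum has generating function $(0.1+0.9s)^j(0.9+0.1s)^{k-j}$, which determines $j$. Both problems, with a stay action, are planar models.

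**Policies and Errors.** A policy maps histories to actions. Together with a horizon $T$, it defines a distribution over histories $h$ of length $T$. A *tracker* is a randomized algorithm that receives $n$ and $h$ and estimates the marginals of the final belief. Its *map error* is the expectation of the largest error in the marginals $\mathbb P(M_v=1\mid h)$. Its *location error* is the expected total variation error in $\mathbb P(L\mid h)$. We write $A\approx_\epsilon B$ when the distributions of $A$ and $B$ are within total variation distance $\epsilon$.

**Inference Problems.** An *inference problem* is a Boolean circuit $F$ that maps fair random bits $\rho$ to an evidence string $z$ and a bit $b$. The task is to estimate $\mathbb P(b=1\mid z)$.

## 4 Tracking in the Plane

**Theorem 1 (Universality).** *Fix a planar model. For every inference problem $F$ and every $\epsilon\in(0,1/2]$, there are a board size $n$, a horizon $T$, a deterministic policy $\pi$, a cell $v(h)$ for each history, and a randomized simulator $S$ such that*

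$$\bigl(h,\ M_{v(h)},\ X \bmod 2\bigr)\ \approx_\epsilon\ \bigl(S(z),\ b,\ b\bigr), \tag{1}$$

*where $h$ is generated by $\pi$ and $X$ is the final column of the agent. The evidence $z$ can be read from $S(z)$. The numbers $n$ and $T$ are polynomial in $|F|$ and $1/\epsilon$, and $n$, $T$, $\pi$, $v$, and $S$ are computable from $F$ and $\epsilon$ in such polynomial time.*

The proof occupies Sections 5 and 6. We first derive two consequences.

**Corollary 2.** *A tracker with map error or location error at most $\eta$ under $\pi$ yields, with polynomial overhead, an estimate of $\mathbb P(b=1\mid z)$ with expected error at most $\eta+3\epsilon$.*

*Proof.* Let $B$ be either bit on the left of (1). Let $\mathbb P$ be the law of $(h,B)$, let $\mathbb Q$ be the law of $(S(z),b)$, and let $q(h)=\mathbb Q(1\mid h)$, defined arbitrarily if $\mathbb Q(h)=0$. Since $S(z)$ determines $z$ and uses independent coins, $q(S(z))$ is the posterior probability of $b=1$ given $z$. Also,

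$$\mathbb P(h,1)-\mathbb P(h)q(h)=(1-q(h))\,[\mathbb P(h,1)-\mathbb Q(h,1)]-q(h)\,[\mathbb P(h,0)-\mathbb Q(h,0)].$$

Summing absolute values gives

$$\mathbb E\,\bigl|\mathbb P(B=1\mid h)-q(h)\bigr|\le2\epsilon. \tag{2}$$

The tracker thus estimates $q(h)$ within $\eta+2\epsilon$ on real histories. Running it on $S(z)$ instead adds at most $\epsilon$. ∎

In particular, $F$ may simulate a DBN of any causal width under any efficient policy, with $z$ the history and $b$ the indicator that a state variable takes a given value. Tracking on typical histories of all such systems reduces to tracking in one planar model.

For the second consequence, recall that a polynomial-time function is *one-way* if no randomized polynomial-time algorithm inverts it on random inputs with non-negligible probability. We use two known results.

- If one-way functions exist, there is a polynomial-time generator $G:\{0,1\}^k\to\{0,1\}^{3k}$ whose output on a random seed is indistinguishable from uniform in polynomial time [Håstad et al., 1999].
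- If they do not exist, then for every polynomial-time family $f_k$ and every constant $c$ there is a randomized polynomial-time algorithm $A$ with $(\rho,f_k(\rho))\approx_{k^{-c}}(A(f_k(\rho)),f_k(\rho))$ for infinitely many $k$, where $\rho$ is uniform [Impagliazzo and Luby, 1989].

A family of policies $\pi_k$ is *efficient* if it is computed by one algorithm, and its running time, board size, and horizon are polynomial in $k$.

**Corollary 3.** *Fix a planar model.*

*(a) If one-way functions exist, there is an efficient family of policies for which $\mathbb E\,|\mathbb P(M_{v(h)}=1\mid h)-M_{v(h)}|=o(1)$, but no randomized polynomial-time algorithm guesses $M_{v(h)}$ from $h$ with probability above $1/2+o(1)$. The same holds for $X\bmod 2$. Every polynomial-time tracker has map error and location error at least $1/2-o(1)$.*

*(b) If they do not exist, then for every efficient family and every constant $c$, some polynomial-time tracker has both errors at most $k^{-c}$ for infinitely many $k$.*

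*Proof.* For (a), apply Theorem 1 with $\epsilon=1/k$ to the commitment of Naor [1991]. That is, draw $s\in\{0,1\}^k$, $\xi\in\{0,1\}^{3k}$, and $b$ uniformly, and let $z=(\xi,\,G(s)\oplus b\xi)$. The evidence determines $b$ unless $\xi$ is the exclusive-or of two outputs of $G$, which has probability at most $2^{-k}$. By (1) and (2), the exact marginal is within $3/k+2^{-k}$ of the true bit in expectation.

If $G(s)$ were uniform, $z$ would be independent of $b$. Hence no efficient algorithm guesses $b$ from $S(z)$ with non-negligible advantage, and (1) transfers this to real histories at a cost of $1/k$. A tracker's estimate $\hat q$ can be turned into a guess that is 1 with probability $\hat q$. So $\hat q$ is at expected distance at least $1/2-o(1)$ from the true bit, and therefore from the exact marginal.

For (b), let $f_k$ map the coins of a simulated execution to its history. Call $A$ polynomially many times on $h$, replay the coins it returns, and report the empirical marginals of the final states. On average over $h$, each sample is within an arbitrarily small inverse polynomial of the posterior. Hoeffding's inequality bounds the sampling error. ∎

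## 5 Computing with Hidden Offsets

Define the constants

$$P=30r+7,\qquad D=30P,\qquad \beta=(1-\mu)^{2r+1},\qquad \theta=\frac{(1-p)\beta}{p+(1-p)\beta}.$$

Then $P$ is coprime to 30, $P>2r+1$, and $0<\theta<1$.

**Definition 2 (Offset Game).** *The game has a parameter $N$ and starts with $a_0=0$. In stage $t=1,\dots,m$, a hidden number $c_t\sim\mathrm{Bin}(N,\theta)$ is drawn independently, the offset becomes $a_t=a_{t-1}+c_t$, and $c_t\bmod P$ is announced. The player then asks questions. Each consists of an index $u<t$ and a predicate $\varphi$, and its answer is $\varphi(a_t-a_u)$. The transcript $\tau$ lists all announcements and answers.*

A strategy is *narrow* if, for all $u<t$, the transcript of the stages before $t$ confines $a_t-a_u$ to a known interval of at most $w=3N+1$ integers.

**Lemma 4.** *For every $F$ there is a narrow deterministic strategy with $m=O(|F|)$ stages and $O(N)$ questions per stage whose transcript determines $a_{m-1}$ and a bit $\kappa$. There is also a sampler $S_0$ such that, for $\hat b=(c_m-\kappa)\bmod2$ and a constant $\gamma<1$,*

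$$(\tau,\hat b)\ \approx_{mD\gamma^N}\ (S_0(z),b).$$

*Designated answers in $S_0(z)$ spell out $z$. The strategy and the sampler run in polynomial time.*

*Proof.* **Normal form.** Order the gates so that the random inputs come first. They are followed by internal gates of fan-in at most two in topological order, and then by one *reveal* gate for each bit of $z$. The last gate is an internal gate that copies $b$.

Give each gate $g$ other than a reveal gate a modulus $q_g\in\{2,3,5\}$. The inputs and the last gate get modulus 2. By inserting a constant number of copy gates per gate, we ensure that each internal gate and its operands have pairwise distinct moduli.

**Strategy.** Gate $g$ is handled in stage $2g-1$, and its *register* is $k_g=c_{2g-1}\bmod D$. In stage $2g$, which is omitted for the last gate, the player asks $2N$ threshold questions about $a_{2g}-a_{2g-2}$ to learn

$$\sigma_g=c_{2g-1}+c_{2g}.$$

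Thus every even offset is known at the end of its stage. At the start of stage $t$, the offset $a_t$ is known up to a range of $2N$ and each earlier offset up to a range of $N$, so the strategy is narrow. Since even offsets are known, in stage $2g-1$ the player can ask for any predicate of $k_g$, or of $(k_g-k_f)\bmod D$ for $f<g$.

The player maintains known masks $\kappa_g$ such that the value of gate $g$ is

$$V_g=(k_g-\kappa_g)\bmod q_g .$$

For an input gate, it sets $\kappa_g=0$ and asks nothing. This defines the input bits $\rho$. For any other gate $g$, it asks for the binary digits of

$$d_{g,f}=(k_g-k_f)\bmod q_f$$

for each operand $f$. Now $V_f=(k_g-d_{g,f}-\kappa_f)\bmod q_f$ is a known function of $k_g$. If $g$ is a reveal gate, the player asks for $V_f$. Otherwise $V_g$ is also a known function of $k_g$, and the player asks for $\kappa_g=(k_g-V_g)\bmod q_g$.

Let $\kappa$ be the last mask, so that $\hat b$ is the value of the last gate. Both $\tau$ and $\hat b$ are functions of the independent pairs $(k_g,\sigma_g)$. In particular, the announcement in stage $2g$ is $(\sigma_g-k_g)\bmod P$.

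**Registers are almost uniform.** Match the $N$ trials of $c_{2g-1}$ with those of $c_{2g}$, using a dummy $c_{2g}$ for the last gate. Condition on the sum within each matched pair, which fixes $\sigma_g$. If $Z$ pairs have sum one, $c_{2g-1}$ is a constant plus a $\mathrm{Bin}(Z,1/2)$ variable. Its nontrivial Fourier coefficients modulo $D$ have absolute value at most $\cos^Z(\pi/D)$. By Fourier inversion, $k_g$ is within distance $D\cos^Z(\pi/D)$ of uniform.

Since $Z\sim\mathrm{Bin}(N,2\theta(1-\theta))$, this bound has expectation $D\gamma^N$, where

$$\gamma=1-2\theta(1-\theta)\bigl(1-\cos(\pi/D)\bigr)<1 .$$

At a total cost of $mD\gamma^N$, we may therefore take the registers to be uniform, independent, and independent of the sums.

**Sampler.** By the Chinese remainder theorem, the residues of $k_g$ modulo $2,3,5,P$ are now independent and uniform. An input gate discloses only $k_g\bmod P$, which is independent of its input bit.

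Any other gate discloses $k_g\bmod P$, the numbers $d_{g,f}$, and either $\kappa_g$ or a bit of $z$. Apart from the bit of $z$, each of these is a different residue of $k_g$, shifted by an amount fixed by the earlier registers. These numbers are thus uniform and independent given the earlier registers, which include all of $\rho$.

The sampler $S_0$ draws these numbers uniformly, draws each $\sigma_g$ from $\mathrm{Bin}(2N,\theta)$, inserts $z$, and writes the resulting transcript. ∎

## 6 Playing the Game on the Board

Take $N=\lceil C\log(m/\epsilon)\rceil$, with $C$ large enough that $mD\gamma^N\le\epsilon/4$. The policy uses two further lengths, $\lambda\ge w+6r+3$ and $R\ge3\lambda^2$, and a number of repetitions $J$. We first describe its intended behavior. Section 6.3 fixes the parameters and bounds the probability that something goes wrong.

### 6.1 Charts and Turns

At the start and after each command, the agent stays in place long enough to identify the current label. A *run* is a maximal interval of cells with the same label in a row or column. A command moves the agent at most one cell, so the label changes exactly when the agent enters another run. Runs will have length at most $\lambda$.

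**Charting.** Starting at the first cell of a run, the agent repeats the forward command until the label changes. For a run of length $\ell$, the number of commands is a sum of $\ell$ independent geometric variables of mean $1/(1-p)$. To return to the first cell, the agent goes backward until the label has changed twice, and then forward until it changes once.

After $J$ traversals, the agent estimates $\ell$ by rounding $(1-p)$ times the average number of commands, and proceeds to the next run. In this way it *charts* the positions and labels along a line. When charting up to a given point, it overshoots by at most $\lambda$ cells.

A *landmark* is a cell of a charted line whose label differs from that of a neighbor on the line. The agent can stop exactly on any landmark, by counting label changes and entering it from that neighbor.

**Turning.** A turn is given a *stretch* of $R$ consecutive cells on a line that is charted for at least $R$ cells beyond the stretch. The *candidates* are the landmarks of the stretch, sometimes subject to a further condition. The agent tries them in order. At each one, it issues a single perpendicular command. If the label changes, the agent has certainly moved and is at the first cell of a run of the new line, so the turn is complete.

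Otherwise the agent is on the old line or on the adjacent parallel one, and it *recovers* as follows. It goes forward to the next label change, charts at least $\lambda$ cells, and looks up the first $\lambda$ labels in its chart of the old line. If they occur, it concludes that it is on the old line and infers its position. If not, it issues one command back toward the old line and repeats.

Each round advances at most $3\lambda$ cells, so $\lambda$ rounds stay within $R$ cells of the candidate. The cell where a turn succeeds is a landmark of both lines, so the agent can retrace a sequence of turns exactly.

### 6.2 Tracks, Lifts, and Probes

The agent charts rows called *tracks*, numbered $0,\dots,m$. Track $t$ has height $y_t\in[H_t,H_t+R)$, where $H_t=10(t+1)R$. Each track $t\ge1$ has one *gap*: a run that is deliberately left unmeasured and is recorded as having length 1. We write its true length as $1+c_t$. Section 6.4 shows that these numbers are distributed as in the game.

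From the end of gap $t$ to the start of the next gap, the agent is in *frame* $t$. It records its position as $(x,y)$ when it is really at $(x+a_t,y)$. It starts in frame 0. Coordinates below are frame coordinates unless we say otherwise.

*Lane* $j$ consists of the columns $[jW,(j+1)W)$, where $W=10(m+1)R$. Lane 0 is used for the start. Each lift and each probe takes the next unused lane, and leaves the current track by a turn in the stretch $[jW+R,jW+2R)$. Let $Q=O(mN)$ bound the number of lanes used. Every track is charted up to column $(Q+1)W$, and the board has side $n=(Q+2)W$.

**Start.** The agent charts column 0 up to height $H_0+2R$. For the first run, it returns to the corner by issuing enough south commands, as the wall stops it there. It then turns east at a height in $[H_0,H_0+R)$ and charts track 0.

**Lifts.** To begin stage $t$, the agent turns north from track $t-1$, charts up to height $H_t+2R$, turns east at a height in $[H_t,H_t+R)$, and charts track $t$. While doing so, it watches the *first* traversal of each run with count zero. The first time such a traversal takes exactly $N+1$ commands, that run becomes the gap, and the agent moves on without traversing it again. Hence $0\le c_t\le N$.

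**Probes.** A probe descends from track $t$ across all earlier tracks, along a staircase. The agent turns south from track $t$. Then, for $u=t-1,\dots,0$, it does the following.

1. It charts its column down to height $y_u-3R$, thereby crossing track $u$.
2. If $u>0$, it turns east at a height in $(y_u-2R,\,y_u-R]$, charts $2R$ cells, and turns south within the first $R$ of them.

Finally, it retraces its path to track $t$. Each step of the staircase shifts it east by at most $R$ columns, so the probe and its views fit in the lane. Consecutive tracks are at least $9R$ apart, so each column crosses exactly one track. The candidates for the south turn that precedes the crossing of track $u$ are restricted to *eligible* columns, defined next.

**Patterns.** A *pattern* is a block of at most $w+4r+1$ consecutive columns of height $2r+1$, centered on a row. Each column is all white or all black, and the first $2r+1$ columns are white. The agent can tell from its chart whether a pattern occurs at a given place on a track. Indeed, a zero count certifies the white prefix, and each subsequent count gives the number of black cells in one more column.

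A probe that descends column $x$ in frame $t$ meets track $u$ at column $x+e$ of frame $u$, where $e=a_t-a_u$. As the strategy is narrow, $e$ lies in a known interval $I\subseteq[0,mN]$ of at most $w$ integers. The agent prescribes a color for each column $x+i$ of track $u$ with $i$ within distance $r$ of $I$, and adds the white prefix. Column $x$ is *eligible* if this pattern occurs there. Three kinds of prescription are used.

- *Blank.* All columns are white. Each probe uses this for every track but one.
- *Announcement.* Each stage begins with $P$ probes, one for each residue $j$ modulo $P$. On track $t-1$, column $x+i$ is black exactly when $i\equiv j\pmod P$. The count at the crossing is positive exactly when $j$ is within $r$ of $c_t$ modulo $P$. Since $2r+1<P$, these probes determine $c_t\bmod P$.
- *Question $(u,\varphi)$.* The announcements determine $e\bmod P$, so the possible values of $e$ are more than $2r+1$ apart. For each possible value $e'$, the columns of track $u$ within distance $r$ of $x+e'$ get color $\varphi(e')$. The others are white. The view at the crossing is then entirely of color $\varphi(e)$, which answers the question.

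The agent plays the strategy of Lemma 4 in this way. In all three cases,

$$\text{the entire view at each crossing is determined by the transcript }\tau. \tag{3}$$

**End.** After stage $m$, the agent finds a pattern on track $m$, east of the gap, in which column $x_0+i$ has color $i\bmod2$ for $0\le i\le N+1$. Let $j=(N+\kappa)\bmod2$, and let $v(h)$ be the cell with *board* coordinates $(x_0+a_{m-1}+N+j,\ y_m)$. Its column in frame $m$ is $x_0+N+j-c_m$, so its color is $\hat b$.

The agent then walks to a landmark of track $m$, east of the gap, whose column satisfies $x\equiv a_{m-1}+\kappa\pmod2$. One exists because landmarks come in adjacent pairs. The agent stays there until time $T$. Its true column is $x+a_m$, and so

$$M_{v(h)}=X\bmod2=\hat b. \tag{4}$$

### 6.3 Parameters and Mishaps

A *mishap* is any of the following events.

1. The agent visits $\lambda+1$ cells of one run while moving along it.
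2. A recovery reaches a wrong conclusion or needs more than $\lambda$ rounds.
3. A turn runs out of candidates, no gap starts in the first $R$ cells of a track $t\ge1$, or the final pattern is not found.
4. The agent misjudges a label or a length, or fails to return to the corner.
5. The horizon runs out before the policy ends.

Until the first mishap, the execution is as described above. If the policy cannot continue, it stays in place.

A *marker* is a white square of side $2r+1$ framed by black cells. Its center has count zero, while the neighbors of its center have positive counts. A *template* prescribes the colors of a marker, of a pattern, or of both. In the last case, the pattern lies below the marker and meets its central column. Prescriptions off the board are ignored. A template has width at most $\lambda$ and at most $K=O(N)$ cells. With $\nu=\min(\mu,1-\mu)$, set

$$\lambda=\lceil C'\log(m/\epsilon)\rceil,\qquad \Lambda=\lceil\lambda p^{-N}\rceil,\qquad R=2\lambda\Lambda\lceil\nu^{-K}\rceil .$$

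Then $R$ and $n$ are at most $(\lambda m/\epsilon)^{O(1)}$, with an exponent that does not depend on $C'$.

**Lemma 5.** *For a large enough constant $C'$ and suitable polynomials $J$ and $T$, a mishap has probability at most $\epsilon/2$.*

*Proof.* We first show that the map is likely to have two properties.

*(U) Sequences of $\lambda$ counts, read in the same direction from distinct cells, are distinct.*

For two distinct cells, some board cell is visible from exactly one of them. Their counts therefore agree with probability at most $1-\nu$. When two sequences are compared, each of the $\lambda$ comparisons shares board cells with $O(1)$ others. So $\Omega(\lambda)$ comparisons involve disjoint cells and are independent. Thus (U) fails with probability at most $O(n^4)e^{-\Omega(\lambda)}$.

*(A) Among any $R$ consecutive horizontal translates of a template, at least $\Lambda$ agree with the map. The same holds for vertical translates of a marker.*

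Taking every $\lambda$-th translate gives $R/\lambda$ disjoint ones, each agreeing with probability at least $\nu^K$. The expected number that agree is at least $2\Lambda$. By the Chernoff bound, fewer than $\Lambda$ agree with probability at most $e^{-\lambda/4}$. There are at most $n^{3}2^{O(N)}$ choices of template and position. Note that (A) covers all templates at once, so it does not matter that the agent chooses them adaptively.

Now fix a map with (U) and (A). Slips and sensor noise are independent of the map. We bound the probability that each kind of mishap is the first to occur.

*Long runs and recoveries.* Property (U) excludes runs longer than $\lambda$ and wrong conclusions in recoveries. A recovery needs more than $\lambda$ rounds only if $\lambda-1$ commands toward the old line all slip. This has probability at most $p^{\lambda-1}$.

*Turns.* By (A), each stretch contains at least $\Lambda$ centers of markers, in eligible columns when this is required. These cells are candidates, and the turn succeeds at any of them unless the command slips. A turn thus fails with probability at most $p^\lambda$.

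*Gaps and the final pattern.* By (A), the first $R$ cells of a track contain at least $\Lambda$ centers of markers. Each is a run of length one and count zero, whose first traversal takes exactly $N+1$ commands with probability $p^N(1-p)$. So no gap starts there with probability at most $e^{-(1-p)\lambda}$. The final pattern exists by (A).

There are $O(mQ)$ turns, with at most $R$ attempts each. The bounds so far add up to $(\lambda m/\epsilon)^{O(1)}e^{-\Omega(\lambda)}$, which is at most $\epsilon/4$ for large $C'$.

*Lengths.* The number of runs measured is bounded by a polynomial that does not depend on $J$. Before rounding, each estimate is unbiased with variance at most $\lambda/J$. By Chebyshev's inequality, it is wrong with probability at most $4\lambda/J$. A polynomial $J$, and polynomially many south commands per return to the corner, make the total failure probability at most $\epsilon/12$.

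*Time.* The policy now has polynomially many loops of the form "repeat until the label changes", each with $O(\lambda)$ commands in expectation. By Markov's inequality, some polynomial bound $T_0$ on the number of commands is exceeded with probability at most $\epsilon/12$.

*Labels.* There are finitely many labels. By Hoeffding's inequality, $O(\log(T_0/\epsilon))$ stay actions per command identify every label correctly, except with probability $\epsilon/12$. This fixes $T$. ∎

### 6.4 Simulating the History

It remains to show that the history reveals nothing about the offsets beyond the transcript.

**Lemma 6.** *The execution can be coupled with the offset game so that, until the first mishap, gap $t$ has length $1+c_t$. In this coupling, the history up to the first mishap, and whether a mishap occurs, are computed in polynomial time from $\tau$ and from coins independent of $c_1,\dots,c_m$.*

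*Proof.* **Cells seen in more than one frame.** Call the rows within distance $r$ of $y_u$ the *strip* of track $u$. Every cell seen in frame $u$ lies in this strip or in a lane used in frame $u$.

If lane $j$ is used in frame $u$, it occupies the board columns $[jW+a_u,(j+1)W+a_u)$. Lanes are used from left to right and offsets never decrease, so these ranges are disjoint. The cells seen from a gap lie west of all later lanes. Hence a lane used in frame $t$ contains no cell seen before frame $t$, except in the strips of the tracks $u<t$.

A lift stays above these strips. In a probe, all turns, recoveries, and horizontal segments stay at least $R$ rows away from the tracks $u<t$. The only cells of their strips that a probe sees are therefore those in the views at its crossings.

Finally, the strip of track $t$ lies above everything seen earlier, except for the lift that leads to it. That lift sees nothing east of the first view on the new row. So each time the agent extends track $t$ eastward, the column that enters its view has never been seen. In frame $t$, the agent never goes west of the last cell of gap $t$.

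It follows that a cell seen in frame $t$ was seen before that frame only if it belongs to

- (i) the all-white view from the last cell of gap $t$, or
- (ii) the view at a crossing.

**Gaps.** Generate the execution by drawing the color of each cell when it is first seen. Consider the first traversal of a run with count zero, while the agent is looking for a gap. The column ahead has never been seen, so each command independently has one of three outcomes:

- a slip, with probability $p$;
- a move that uncovers a white column, with probability $(1-p)\beta$;
- a move that changes the label, with probability $(1-p)(1-\beta)$.

The first two outcomes leave the view unchanged. We may thus first draw the number of commands until the label changes. Given this number, each command before the last is a move with probability $\theta$, independently. The column uncovered by the last command has the prior distribution conditioned on not being all white, independently of those moves.

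If the number of commands is $N+1$, the number of unnoticed moves is $\mathrm{Bin}(N,\theta)$, independently of the past. We may therefore take it to be the number $c_t$ drawn in advance by the game. This defines the coupling. Until a mishap, the agent's announcements and answers are those of $\tau$.

**Simulator.** The simulator runs the policy. It keeps the agent's actual position and a partial coloring, both in the coordinates of the current frame. Outside gaps, it draws all slips itself. For a first traversal as above, it draws the number of commands, and if this number is not $N+1$, it also draws the unnoticed moves.

In a gap, all views are white, so the simulator can produce the observations without knowing $c_t$. It then opens the next frame, in which the last cell of the gap has the coordinates that its first cell had in the old frame. It initializes the new coloring with the white view (i) and with the column that ends the gap.

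The colors in (ii) are filled in from $\tau$, using (3). Any other cell has either been seen in the current frame, in which case its color is stored, or has never been seen, in which case its color is drawn from the prior. Observations are drawn from the resulting views. Walls are visible only in frame 0, where frame and board coordinates agree.

Every step therefore has the correct conditional distribution, and the offsets enter only through $\tau$. The simulator can also recognize every mishap. It knows all labels and frame positions, and a gap has at most $N+1\le\lambda$ cells. ∎

*Proof of Theorem 1.* Let $S_1(\tau)$ be the simulated history. If a mishap occurs, or if the policy does not recover $\tau$ from this history, let $S_1$ instead output a failure symbol together with the designated answers of $\tau$. By Lemmas 5 and 6 and by (4),

$$(h,\ M_{v(h)},\ X\bmod2)\ \approx_{\epsilon/2}\ (S_1(\tau),\ \hat b,\ \hat b).$$

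Let $S(z)=S_1(S_0(z))$. By Lemma 4, the right side is within $\epsilon/4$ of $(S(z),b,b)$. The remaining $\epsilon/4$ covers the approximation of rational probabilities by fair coins. Whether or not it fails, $S(z)$ determines $z$. ∎

## 7 Tracking on a Line

Theorem 1 holds even for *noiseless* sensors, where the observation is a function of the view. For these sensors, the second dimension is essential. On a line, the location is still not backward deterministic, but the index of the current run is determined by the history, and the likelihood factorizes over runs.

**Theorem 7.** *Consider a $1\times n$ board with a noiseless sensor of fixed radius, on which the agent starts at the left end. For every history of positive probability, all map and location marginals can be computed exactly in time polynomial in $n$ and the length of the history.*

*Proof.* Fix the label of the first cell; at the end we sum over its possible values. Number the runs from left to right. The observation changes exactly when the agent enters a neighboring run, and the command tells which one. The history therefore determines the index of the current run at each step, and the labels $\ell_1,\dots,\ell_s$ of the runs visited. It also splits into *visits*, each of which starts at a known end of a known run. If these data are inconsistent, the chosen first label contributes zero.

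Take an interval $I$ and a visit to run $j$. Consider the probability that an agent which starts at the corresponding end of $I$, and performs the actions of the visit, first leaves $I$ on the last action. For the final visit, consider instead the probability that it never leaves $I$. Let $f_j(I)$ be the product of these probabilities over all visits to run $j$. Each factor is computed by a forward recursion over the positions in $I$.

By the Markov property, the likelihood of a map with runs $I_1,I_2,\dots$ is

$$\prod_{j=1}^s f_j(I_j)$$

if it has at least $s$ runs and their labels begin with $\ell_1,\dots,\ell_s$. Otherwise the likelihood is zero.

We sum prior times likelihood over all maps in one sweep from left to right. The state at a cell consists of its view, the index of its run, and the first cell of that run, so there are $O(n^2)$ states. Each step multiplies by the prior probability of the new color. When run $j\le s$ ends, the step also checks its label and multiplies by $f_j(I_j)$. Only sweeps that complete at least $s$ runs are counted.

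Fixing the color of one cell, or the final position in the last visit, gives the numerators of the marginals. All numbers involved are rationals of polynomial length. ∎

## 8 Discussion

We have shown that one shared variable that is not backward deterministic can remove all the computational benefit of bounded causal width, and that this happens in the standard SLAM benchmarks. With the single-cell sensor and no slips, PBT is exact and polynomial. With any slip probability in $(0,1)$, typical histories of the same problem encode arbitrary inference problems. If one-way functions exist, better proposals or incremental marginals cannot yield a polynomial-time tracker that is accurate under all efficient policies.

The result has limits. It is asymptotic, and the degrees of the polynomials are large. It uses a stay action to overcome sensor noise, although none is needed when the sensor is noiseless. Most importantly, the policy is adaptive and is designed to make tracking hard. We make no claim about the random policies used in the experiments of Bonet and Geffner [2016]. What the result shows is that a guarantee for planar SLAM must restrict how the agent moves, and cannot rest on the beam structure alone.

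Two cases remain open: the plane under action sequences that do not depend on the observations, and the line with a noisy sensor.
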